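\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Online Stochastic DCA on Dependent Data Streams:\\ Exact Batch-Size Conditions and the Limits of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online stochastic DCA treats a stochastic DC (Difference of Convex functions) program by making one DCA step on each of a sequence of growing batches of independent samples. We determine what happens when the samples form a stationary dependent stream. We work on a compact convex set, with bounded convex components of which the second is Lipschitz, and with nondecreasing unbounded batch sizes. Convergence means that almost surely all limit points are critical. The scheme converges for every such problem and every ergodic stream if and only if the batch sizes grow at least geometrically and the dimension is at most two. From dimension three on, no schedule works for all problems, even when the scheme is mini-batch gradient descent on $C^2$ losses. For problems with the Sard property and every doubling mixing rate, such as a polynomial or logarithmic one, an explicit series gives the necessary and sufficient condition on the batch sizes. For Lipschitz components we construct a scheme that reads one sample at a time, keeps a fixed number of vectors, and converges on every ergodic stream in every dimension. Finally, the same series limits all algorithms. Convergence on all streams with mixing rate $n^{-a}$ is compatible with adapting to a change at time $t$ within $O(t^\theta)$ samples, uniformly over the past, exactly when $\theta>1/(1+a)$.
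\end{abstract}

\section{Introduction}

This paper is concerned with the stochastic DC program
\begin{equation}\label{eq:P}
\min_{w\in S}\{F(w)=G(w)-H(w)\},\qquad G(w)=\E(g(w,Z)),\quad H(w)=\E(h(w,Z)),
\end{equation}
where $S\subset\R^m$ is compact and convex, and $g(\cdot,z)$, $h(\cdot,z)$ are convex and possibly nonsmooth. The law of $Z$ is seen only through a data stream $Z_1,Z_2,\dots$

For this problem, Le Thi, Luu and Pham Dinh \cite{osdca} introduced online stochastic DCA (osDCA). It cuts the stream into consecutive batches of sizes $n_k$ and performs one step of the DC Algorithm on each batch. For independent samples, they proved almost sure subsequential convergence to critical points when $n_k$ grows at a polynomial rate set by a Rademacher complexity. They put forward two advantages over the aggregated schemes of \cite{sdca}: old samples can be discarded, and the method adapts when the distribution changes.

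Real streams are seldom independent. Moreover, dependence puts convergence and adaptivity in conflict, because a long atypical stretch of data looks like a change of distribution. This raises three questions. Which batch sizes make osDCA converge on dependent data? Can \eqref{eq:P} be treated online under ergodicity alone? How fast can a convergent algorithm adapt?

The related work falls into four groups. The first gives rates for stochastic DC programs with independent samples \cite{hu,nguyen,chayti}. The second allows dependence under Markovian or quantitative mixing assumptions, for convex problems \cite{duchi}, majorization-minimization \cite{lyu} and DCA \cite{luu}. The third assumes little about the noise but requires something else. Sample average approximation is consistent on ergodic data \cite{korf}, but it stores the sample. The dynamical approach to stochastic approximation \cite{bhs} needs the critical values to have empty interior. That Sard property can fail \cite{whitney}, which is the source of the deterministic counterexamples in \cite{hurley,rios}. It is not needed for smooth problems with martingale noise \cite{bt}, nor in \cite{osdca}. The fourth group concerns the averages themselves. Strong laws under polynomial mixing are in \cite{berbee,rio}, and the moving averages that converge in every ergodic system are characterized in \cite{bjr}.

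\emph{Contribution of the paper.} We answer the three questions for nondecreasing batch sizes, under the boundedness conditions of Assumption~\ref{as:1}. The classes of streams are all stationary ergodic streams, and all streams with a given doubling mixing rate. To each class we attach an explicit condition (T) on the batch sizes.

\begin{enumerate}
\item For problems with the Sard property, (T) is necessary and sufficient for the convergence of osDCA (Theorem~\ref{th:exact}). Neither Rademacher complexity nor strong convexity is involved.
\item On ergodic streams the Sard property cannot be dropped, however fast the batches grow (Theorem~\ref{th:three}). It is automatic exactly in dimensions one and two.
\item For Lipschitz components, a new single-sample scheme converges under (T) in every dimension, without the Sard property (Theorem~\ref{th:single}). To our knowledge it is the first method for nonsmooth DC programs that stores no samples and converges on every stationary ergodic stream.
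\item If (T) fails, no algorithm can both converge and adapt within one batch uniformly over the past, even with unlimited memory (Theorem~\ref{th:adapt}). The new scheme therefore attains every schedule of adaptation that is attainable at all.
\end{enumerate}

Section~\ref{sec:pca} gives the exact condition for the expected problem of principal component analysis.

\section{Preliminaries}

\subsection{DC programming and critical values}

We extend $G$ by $+\infty$ outside $S$, while $H$ will be finite on a neighborhood of $S$. A point $w\in S$ is \emph{critical} if $\partial G(w)\cap\partial H(w)\ne\emptyset$. Such a point is also critical in the convention of \cite{osdca}, where $H$ too is $+\infty$ outside $S$. DCA \cite{dca} picks $y\in\partial H(w)$ and moves to a minimizer of $G-\langle y,\cdot\rangle$. The problem has the \emph{Sard property} if the set of values of $F$ at critical points has empty interior.

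We use two published results.
\begin{itemize}
\item[(A)] Let $G_k,G$ be proper lower semicontinuous convex functions, the domain of $G$ having nonempty interior. Suppose $G_k\to G$ pointwise on a dense subset of $\R^m$. If $y_k\in\partial G_k(w_k)$ and $(w_k,y_k)\to(w,y)$, then $y\in\partial G(w)$ \cite[Theorems 7.17 and 12.35]{rw}.
\item[(B)] The critical values of a function $\R^2\to\R$ with Lipschitz gradient form a null set \cite{bates}.
\end{itemize}

\begin{lemma}\label{lem:sard}
Let $G,H$ be proper, lower semicontinuous and convex. The Sard property holds if $m\le2$, and also if $G$ and $H$ are semialgebraic.
\end{lemma}
\begin{proof}
Let $\Phi$ be the Moreau envelope of $G$ minus that of $H$, both with parameter one. Its gradient is Lipschitz. If $y\in\partial G(w)\cap\partial H(w)$, both proximal maps send $w+y$ to $w$. Hence $\nabla\Phi(w+y)=0$ and $\Phi(w+y)=F(w)$. For $m\le2$ apply (B), adding a dummy variable if $m=1$. In the semialgebraic case $\Phi$ is semialgebraic, so it has finitely many critical values.
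\end{proof}

\subsection{Batch averages of dependent streams}

All streams in this subsection are stationary. Their strong mixing coefficients are
\[
\alpha(n)=\sup\{|\Prob(A\cap B)-\Prob(A)\Prob(B)| : t\ge1,\ A\in\sigma(Z_s,s\le t),\ B\in\sigma(Z_s,s\ge t+n)\}.
\]
A \emph{doubling rate} is a positive nonincreasing sequence $b(n)\to0$ with $\inf_n b(2n)/b(n)>0$. We write $\mathcal M(b)$ for the class of streams with $\alpha(n)=O(b(n))$, and $\mathcal E$ for the class of ergodic streams. The letter $\mathcal C$ denotes either $\mathcal E$ or $\mathcal M(b)$ for a doubling rate $b$.

A \emph{schedule} is a nondecreasing sequence of positive integers $n_k\to\infty$. Put $N_k=n_0+\dots+n_{k-1}$. The $k$-th batch is $I_k=\{N_k+1,\dots,N_{k+1}\}$. We count the batches in each dyadic range of sizes:
\[
\kappa_j=\#\{k:2^j\le n_k<2^{j+1}\},\qquad \kappa_j^*=\max_{i\le j}\kappa_i .
\]
The condition that governs the whole paper is
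\begin{equation}\tag{T}
\sum_{j\ge0}\kappa_j^*\,\big(b(2^j)-b(2^{j+1})\big)<\infty\quad\text{if }\mathcal C=\mathcal M(b),
\qquad\qquad \sup_j\kappa_j<\infty\quad\text{if }\mathcal C=\mathcal E .
\end{equation}

\begin{remark}\label{rem:T}
For $\mathcal E$, (T) says that $n_k$ doubles within a bounded number of iterations. This is what we call growing at least geometrically. For $b(n)=n^{-a}$, (T) is equivalent to $\sum_k n_k^{-a}<\infty$. For $b(n)=(\log(n+1))^{-a}$ and $n_k=\lceil\exp(k^\theta)\rceil$, it holds exactly when $\theta>1/(1+a)$. A union bound over the batches would ask for $\sum_kb(n_k)<\infty$, that is, $\theta>1/a$.
\end{remark}

For $\mathcal E$, the next two lemmas are close to special cases of \cite{bjr}. For polynomial rates they are close to \cite{berbee,rio}. The proofs below cover all doubling rates.

\begin{lemma}\label{lem:slln}
Assume (T), let the stream belong to $\mathcal C$, and let $\phi$ be bounded and measurable. Then almost surely
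\[
\max_{I\subset I_k}\Big|\sum_{t\in I}\big(\phi(Z_t)-\E\phi(Z)\big)\Big|=o(n_k),
\]
where $I$ ranges over intervals.
\end{lemma}
\begin{proof}
Let $X_t=\phi(Z_t)-\E\phi(Z)$, scaled so that $|X_t|\le1$ and extended to a stationary sequence on $\mathbb Z$. The batches of size less than $2^{j+1}$ lie in $[1,T_j]$, where $T_j=2^{j+2}\kappa_j^*$. If $\kappa_j$ is bounded, then $N_{k+1}=O(n_k)$ and Birkhoff's theorem gives the claim. So let $\mathcal C=\mathcal M(b)$. Constants may depend on $\epsilon>0$. We use twice the following observation. If an average over an interval exceeds $\epsilon$ in modulus and the interval is cut into equal blocks, then more than a fraction $\epsilon/2$ of the block averages exceed $\epsilon/2$ in modulus.

1. Let $\bar X_n$ be the average of $n$ consecutive terms. We show that
\begin{equation}\label{eq:dev}
\Prob(|\bar X_{2^j}|>\epsilon)\le Cb(2^j).
\end{equation}
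By doubling, there is an integer $\gamma\ge1$ with $b(i)\le C(n/i)^\gamma b(n)$ for $i\le n$. Since $b$ is bounded, $b(i)\le C(n/i)^{1/2}b(n)^{1/(2\gamma)}$. The covariance inequality $|\E X_0X_i|\le4\alpha(i)$ then gives $\E\bar X_n^2\le Cb(n)^{1/(2\gamma)}$.

Cut $n=2^j$ terms into $K$ equal blocks, where $K\ge8\gamma/\epsilon$ is a fixed power of two. If $|\bar X_n|>\epsilon$, some $2\gamma$ pairwise nonadjacent blocks have averages exceeding $\epsilon/2$ in modulus. For given blocks, this has probability at most
\[
\Prob(|\bar X_{n/K}|>\epsilon/2)^{2\gamma}+2\gamma\,\alpha(n/K)\le Cb(n).
\]
A union bound over the boundedly many choices proves \eqref{eq:dev}.

2. Choose, independently of $X$, a uniformly random nested dyadic grid on $\mathbb Z$. Its intervals of level $j$ have length $2^j$, and each level is paired up in one of the two possible ways by a fair coin. The joint law of $X$ and the grid is shift invariant. Call a grid interval \emph{bad} if its average exceeds $\epsilon$ in modulus.

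Fix $j\le J$ and consider the interval of level $J$ that contains $0$. The union of its bad subintervals of level at least $j$ is a disjoint union of such subintervals. By the observation, its size is at most $2/\epsilon$ times the total size of the level-$j$ subintervals whose average exceeds $\epsilon/2$ in modulus. The position of $0$ in the interval is uniform, and is independent of the values of $X$ listed along it. Taking expectations and letting $J\to\infty$, we get
\begin{equation}\label{eq:max}
\Prob(0\text{ lies in a bad interval of level}\ge j)\le\tfrac2\epsilon\,\Prob(|\bar X_{2^j}|>\epsilon/2)\le Cb(2^j).
\end{equation}
In particular, almost surely every bad interval lies in a maximal one.

3. Let $\mu_i$ be the probability that $0$ lies in a maximal bad interval of level $i$, and fix $s$ with $2^{-s}\le\epsilon$. By \eqref{eq:max} and doubling, $\sum_{i\ge j}\mu_i\le Cb(2^{j+s})$. As $\kappa^*$ is nondecreasing, summation by parts and (T) give $\sum_i\kappa^*_{i+s}\mu_i<\infty$.

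Every interval of level $i$ contains a multiple of $2^i$. So the probability that a maximal bad interval of level $i$ meets $[1,T_{i+s}]$ is at most $(2^{s+2}\kappa^*_{i+s}+2)\mu_i$. By Borel--Cantelli, this happens for finitely many $i$ only.

Now let $2^j\le n_k<2^{j+1}$. A bad interval of level $j-s$ inside $I_k$ would lie in a maximal one of some level $i\ge j-s$, which meets $[1,T_j]\subset[1,T_{i+s}]$. For large $k$ there is therefore none. Every interval $I\subset I_k$ then satisfies $|\sum_IX_t|\le\epsilon|I|+2\cdot2^{j-s}\le3\epsilon n_k$.
\end{proof}

\begin{lemma}\label{lem:burst}
If (T) fails, then $\mathcal C$ contains a $\{0,1\}$-valued stream with $0<\E Z\le1/4$ for which, almost surely, infinitely many batches consist entirely of ones.
\end{lemma}
\begin{proof}
We first choose $\mu_j\ge0$ with $\sum\mu_j\le1/16$ and $\sum\kappa_j\mu_j=\infty$. For $\mathcal E$ this is possible because $\kappa_j$ is unbounded. For $\mathcal M(b)$, move each mass $b(2^j)-b(2^{j+1})$ to an index $i\le j$ with $\kappa_i=\kappa_j^*$, and divide by $16b(1)$. In this case we also have $\sum_{i\ge j}\mu_i=O(b(2^j))$.

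Independently for all $s\in\mathbb Z$ and $j\ge0$, start a run of length $2^{j+2}$ at time $s$ with probability $2^{-j}\mu_j$. Let $Z_t=1$ if some run covers $t$, and $Z_t=0$ otherwise. Then $0<\E Z\le4\sum\mu_j\le1/4$. A run started at or before time $t$ reaches time $t+n$ with probability at most $4\sum_{2^{j+2}>n}\mu_j$. Outside that event, the stream from time $t+n$ on agrees with the one built from the runs started after $t$, which is independent of the past. Hence $\alpha(n)\le8\sum_{2^{j+2}>n}\mu_j$, and the stream belongs to $\mathcal C$.

Suppose that $n_{k-1}$ and $n_k$ both lie in $[2^j,2^{j+1})$. With probability at least $1-e^{-\mu_j}\ge\mu_j/2$, a run of length $2^{j+2}$ starts in $I_{k-1}$, and such a run covers $I_k$. These events are independent, and their probabilities add up to at least $\sum_j(\kappa_j-1)\mu_j/2=\infty$. The second Borel--Cantelli lemma concludes.
\end{proof}

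\section{Online stochastic DCA on dependent streams}

\subsection{Problem setting}

Let $S$ have nonempty interior, and let $S^+$ be the set of points within distance $\operatorname{diam}S$ of $S$. All functions are measurable.

\begin{assumption}\label{as:1}
There is $M<\infty$ such that for every $z$:
\begin{itemize}
\item[i.] $g(\cdot,z)$ is convex and lower semicontinuous on $S$, and $|g(\cdot,z)|\le M$;
\item[ii.] $h(\cdot,z)$ is convex on $S^+$, $|h(\cdot,z)|\le M$, and a selection $\tau(w,z)\in\partial_wh(w,z)$ satisfies $\|\tau(w,z)\|\le M$ on $S^+$.
\end{itemize}
\end{assumption}

The next assumption is needed only for the single-sample scheme.

\begin{assumption}\label{as:2}
A selection $\sigma(w,z)\in\partial_wg(w,z)$ satisfies $\|\sigma(w,z)\|\le M$ on $S$.
\end{assumption}

An algorithm \emph{converges} on a stream if, almost surely, all limit points of its outputs are critical. Several negative results already hold for the \emph{mean problem}: $S$ is the ball of radius $2$, $z\in\{0,1\}$, $g=\frac12\|w\|^2$ and $h=zw_1$. Its only critical point is $(\E Z)e_1$.

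\subsection{The batch scheme}

Algorithm~\ref{alg:1} is the first scheme of \cite{osdca}, run on consecutive batches of the stream.

\begin{algorithm}[ht]
\caption{Online stochastic DCA \cite{osdca}}\label{alg:1}
Choose $w^0\in S$. For $k=0,1,\dots$, compute
\[
y^k=\frac1{n_k}\sum_{t\in I_k}\tau(w^k,Z_t),\qquad
w^{k+1}\in\argmin_{w\in S}\Big\{\frac1{n_k}\sum_{t\in I_k}g(w,Z_t)-\langle y^k,w\rangle\Big\}.
\]
\end{algorithm}

\begin{theorem}\label{th:exact}
Fix a dimension $m$, a class $\mathcal C$ and a schedule. Algorithm~\ref{alg:1} converges from every starting point, on every stream in $\mathcal C$, for every problem with Assumption~\ref{as:1} and the Sard property, if and only if (T) holds.
\end{theorem}
\begin{proof}
For the mean problem, $w^{k+1}$ is $e_1$ times the mean of the $k$-th batch. If (T) fails, Lemma~\ref{lem:burst} makes $e_1$ a limit point, and this point is not critical.

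Assume (T). The argument is a discrete form of the Lyapunov argument of \cite{bhs}. Let $G_k,H_k$ be the averages of $g,h$ over $I_k$. By Lemma~\ref{lem:slln}, almost surely they converge to $G,H$ on countable dense subsets of $S,S^+$. The function $G$ is lower semicontinuous by Fatou's lemma. By (A), every limit point $(w,y,w',y')$ of the bounded sequence $(w^k,y^k,w^{k+1},y^{k+1})$ satisfies
\[
y\in\partial H(w)\cap\partial G(w'),\qquad y'\in\partial H(w').
\]
Let $G^*$ be the conjugate of $G$, which is finite since $S$ is compact. The function $V(w,y)=\langle y,w\rangle-H(w)-G^*(y)$ is continuous, and
\begin{equation}\label{eq:V}
V(w,y)=G(w')-H(w)-\langle y,w'-w\rangle\ \ge\ F(w')\ \ge\ V(w',y').
\end{equation}
The last step is the Fenchel--Young inequality. Equality there means $y'\in\partial G(w')$, so that $w'$ is critical.

Suppose that $V_k=V(w^k,y^k)$ does not converge. Choose a noncritical value $c$ strictly between its lower and upper limits. Then $V_k\le c<V_{k+1}$ infinitely often. A limit point along these indices has $V(w,y)\le c\le V(w',y')$. By \eqref{eq:V}, $w'$ is critical and $F(w')=c$, a contradiction. So $V_k$ converges, and \eqref{eq:V} is an equality at every limit point. Every limit point of $(w^k)$ occurs as some $w'$, and is therefore critical.
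\end{proof}

With independent samples, fast enough batch growth makes the Sard property unnecessary \cite{osdca}. We now show that no growth does so on ergodic streams.

\begin{theorem}\label{th:three}
Let $m\ge3$ and fix any schedule. There are a ball $S$, functions $f(\cdot,z)\in C^2(\R^m)$ with $\|\nabla^2f\|\le1$, a stationary ergodic stream and a point $w^0$ with the following properties. The components $g=\frac12\|w\|^2$ and $h=\frac12\|w\|^2-f$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. With probability at least $1/2$, Algorithm~\ref{alg:1} has a limit point in the interior of $S$ at which $\nabla F\ne0$.
\end{theorem}

Here Algorithm~\ref{alg:1} is projected mini-batch gradient descent with step one. We make it climb along a connected set of almost critical points and slide back down, infinitely often. The difficulty is that the errors cannot be prescribed. They are gradients, they have mean zero, and stationarity forces an error that survives a long batch to be present in the shorter batches too. We therefore put a randomly twisted groove into the samples, and let the growing batches average it away from its lower end.

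\begin{proof}
If $\kappa_j$ is unbounded, the mean problem is such an example. So assume $\kappa_j\le\kappa$ for all $j$. It suffices to treat $m=3$. Constants may depend on $\kappa$. Fix a smooth $\varphi$ that equals $0$ on $(-\infty,-\frac12]$, equals $1$ on $[\frac12,\infty)$, and has $\varphi'>0$ in between.

\emph{1. The objective.} This step is a version of Whitney's construction \cite{whitney}. Let $\mathcal Q=[-1,1]^3$ and $T_i(w)=c_i+\frac25w$, where $c_1,\dots,c_8$ are the points of $\{\pm\frac12\}^3$. The cubes $T_i\mathcal Q$ are disjoint and interior to $\mathcal Q$. Choose disjoint polygonal arcs $\gamma_0,\dots,\gamma_8$ in $\mathcal Q$ that meet $\partial\mathcal Q$ and these cubes only at their endpoints. The arc $\gamma_0$ joins $-e_1$ to $T_1(-e_1)$, the arc $\gamma_i$ joins $T_i(e_1)$ to $T_{i+1}(-e_1)$ for $1\le i\le7$, and $\gamma_8$ joins $T_8(e_1)$ to $e_1$.

Put $W_0(w)=\varphi(w_1)$. There is a smooth $v$, compactly supported in the interior of $\mathcal Q$, such that $W_0+v$ equals $i/8$ near $\gamma_i$ and $(i-1+W_0\circ T_i^{-1})/8$ near $T_i\mathcal Q$. Indeed, these prescriptions agree near the endpoints of the arcs, so a partition of unity applies. Define
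\[
W=W_0+\sum_\omega8^{-|\omega|}\,v\circ T_\omega^{-1},
\]
where $\omega$ runs over all finite words in $\{1,\dots,8\}$, including the empty one, and $T_\omega$ is the corresponding composition. The terms with $|\omega|=l$ have disjoint supports and $C^2$ norm $O((25/32)^l)$. Thus $W\in C^2$, with bounded derivatives. Moreover, $W=W_0$ outside $\mathcal Q$, $W$ is constant near each $\gamma_i$, and $W=(i-1+W\circ T_i^{-1})/8$ near $T_i\mathcal Q$.

Let $p=(-1,10,0)$ and $p'=(1,10,0)$. Let $K_l$ be the union of the cubes $T_\omega\mathcal Q$ with $|\omega|=l$, the arcs $T_\omega\gamma_i$ with $|\omega|<l$, and the segments $[p,-e_1]$ and $[e_1,p']$. This set is connected. By self-similarity there is $c>0$ such that, within distance $c(2/5)^l$ of $K_l$,
\begin{equation}\label{eq:flat}
\|\nabla W\|\le C(5/16)^l\le C(2/5)^{5l/4}.
\end{equation}
Take $F=c_0W$, with $c_0>0$ so small that $\|\nabla F\|,\|\nabla^2F\|\le1/10$. Let $S=B(0,20)$ and $w^0=p'$.

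\emph{2. A random groove at a small scale $r$.} Take the largest $l$ with $c(2/5)^l\ge100r$. The edges of the cubes of the lattice $20r\mathbb Z^3$ that meet $K_l$ form a connected graph. Choose in it a shortest path from near $p$ to near $p'$. Round its corners and thicken it to a tube of radius $2r$, made of rigid copies of one straight piece and one corner piece. This gives a smooth embedding
\[
\Theta:[0,L+1]\times\{u\in\mathbb C:|u|\le2\}\to\R^3,\qquad L\in\mathbb N,\quad L\le Cr^{-3}.
\]
The derivatives of orders one to three of $\Theta/r$ and of its inverse are bounded independently of $r$. The ends of the tube are within $Cr$ of $p$ and $p'$. By \eqref{eq:flat}, $\|\nabla F\|\le Cr^{5/4}$ on the tube.

Let $R\ge0$ be smooth and positive exactly on $(\frac12,\frac32)$, where its only critical point is the maximum $R(1)=1$. Put
\[
\chi(s)=\varphi(s-\tfrac12)\,\varphi(L+\tfrac12-s),\qquad \vartheta(s)=\tfrac\pi2\,\varphi\big(\tfrac{1-s}2\big).
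\]
Thus $\vartheta$ decreases from $\pi/2$ to $0$ on $[0,2]$. With independent uniform signs $\xi_0,\dots,\xi_{L-1}$, define the groove
\[
E_0(s,u)=-\xi_{L-1}\,\chi(s)R(|u|)\cos\Big(\arg u-\sum_{i=0}^{L-2}\xi_i\vartheta(s-i)\Big).
\]
Let $E_j$ be its average over $\xi_0,\dots,\xi_{j-1}$. Then $E_L=0$, and for $j<L$,
\begin{gather*}
E_j=-A_j(s)R(|u|)\cos(\arg u-\phi_j(s)),\\
A_j(s)=\chi(s)\prod_{i<j}\cos\vartheta(s-i),\qquad \phi_j(s)=\arg\xi_{L-1}+\sum_{i=j}^{L-2}\xi_i\vartheta(s-i).
\end{gather*}
We have $A_j=1$ exactly on $[j+1,L]$, and $A_j'\ne0$ wherever $0<A_j<1$. Differentiating successively in $\arg u$, $|u|$ and $s$ shows that $-1$ is the only negative critical value of $E_j$. If $j\le L-2$ and $E_j(s,u)=-1$, then $s\ge j+1$ and
\[
E_{j+1}(s,u)=-\cos^2\vartheta(s-j)\le-\cos^2\vartheta(1)<0.
\]
On the intervals $i\le s\le i+1$, the pair $(E_j,E_{j+1})$ takes a bounded number of forms, up to translation of $s$ and rotation of $u$. By compactness there are $\epsilon\in(0,\frac14)$ and $c_1>0$, independent of $r$, $j$ and the signs, such that
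\begin{align}
E_j\le-1+2\epsilon\ &\Longrightarrow\ E_{j+1}\le-2\epsilon\qquad(j\le L-2),\label{eq:pass}\\
-1+\epsilon\le E_j\le-\epsilon\ &\Longrightarrow\ r\|\nabla E_j\|\ge c_1.\label{eq:slope}
\end{align}
Here and below, $E_j$ is regarded as a function of $w=\Theta(s,u)$, extended by zero. Its derivatives of order $i\le3$ are $O(r^{-i})$.

We also need a term that brings the iterate into the groove. Let $\bar p=\Theta(1,e^{\mathrm i\phi_0(1)})$, so that $E_0(\bar p)=-1$ and $\|\bar p-p\|\le Cr$. Fix a smooth compactly supported $\psi$ equal to $\frac12\|w\|^2$ on $B(0,4)$. Let $\zeta$ be an independent variable equal to $1-r^{-1/20}$ with probability $r^{1/20}$, and to $1$ otherwise. It has mean zero. The perturbation at scale $r$ is
\begin{equation}\label{eq:pieces}
\zeta r^{1/10}\psi(w-\bar p)+r^{11/5}E_0=\zeta r^{1/10}\psi(w-\bar p)+\sum_{j=0}^{L-1}r^{11/5}(E_j-E_{j+1}).
\end{equation}
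Its $C^2$ norm is $O(r^{1/20})$. We call the terms on the right \emph{pieces}, and the first of them the \emph{funnel}. Attach to the pieces, in order, the variables $\zeta,\xi_0,\dots,\xi_{L-1}$. Each piece depends only on its own variable and on later ones, and has mean zero with respect to its own variable.

\emph{3. The stream.} Use the scales $r_{i+1}=r_i^{100}$, with $r_1$ sufficiently small and with independent variables at different scales. Let $z$ be the list of all these variables, and let $f(\cdot,z)$ be $F$ plus all the perturbations \eqref{eq:pieces}. Then $\E f=F$ and $\|\nabla^2f\|\le1$, and both assumptions hold.

Number the pieces $P_1,P_2,\dots$ scale after scale. If $P_q$ has scale $r$, put
\[
k_q=k_{q-1}+\lceil1/r\rceil\quad(k_0=0),\qquad \pi_q=r^4/N_{k_q}.
\]
Start the variables from their laws, and at each time redraw the $q$-th one with probability $\pi_q$, independently of everything else. This defines a stationary stream. It is ergodic, because any finite set of its coordinates forms an irreducible aperiodic finite Markov chain.

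In the Sobolev space $W^{3,2}(\R^3)$, a piece of scale $r$ has norm $O(1/r)$. Given that its variable is redrawn between times $t$ and $t'$, the inner product of $P_q(\cdot,Z_t)$ and $P_q(\cdot,Z_{t'})$ has mean zero. So the unconditional mean is at most $Cr^{-2}(1-\pi_q)^{|t-t'|}$. Let $\bar P_{q,k}$ be the average of $P_q$ over $I_k$. The embedding $W^{3,2}\subset C^1$ gives, for $k\ge k_q$,
\[
\E\|\nabla\bar P_{q,k}\|_\infty^2\le\frac{C}{r^2\pi_qn_k}=\frac{CN_{k_q}}{r^6n_k}\le Cr^{-6}\,2^{-(k-k_q)/\kappa}.
\]
Put $\ell(\rho)=\lceil C_1\log(1/\rho)\rceil$ with $C_1$ large. For every scale $\rho\le r$, the sum below has expectation at most $\rho^{10}$. Hence, with probability at least $1-\rho^4$,
\begin{equation}\label{eq:res}
\sum_{k\ge k_q+\ell(\rho)}\|\nabla\bar P_{q,k}\|_\infty\le\rho^6 .
\end{equation}
There are $O(\rho^{-3})$ pieces of scale at least $\rho$. So, outside an event of probability $O(\sum_ir_i^{1/20})\le1/2$, three things hold. All the inequalities \eqref{eq:res} are true, every $\zeta$ starts at $1$, and for every $q$ the $q$-th variable is not redrawn during the batches $k<k_q$. We work on this event.

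\emph{4. The trajectory.} Call the iterations $k_{q-1}\le k<k_q$ \emph{stage $q$}, and let $r$ be the scale of $P_q$. During this stage the pieces $P_q,P_{q+1},\dots$ keep their initial values. Those of scales smaller than $r$ contribute $O(r^5)$ to the gradient. After the first $\ell(r)$ iterations of the stage, the pieces before $P_q$ contribute $O(r^3)$ by \eqref{eq:res}. If $P_q$ is not a funnel, this bound holds from the start of the stage for the pieces before $P_{q-1}$.

We show by induction that every funnel stage starts within $1/10$ of $p'$. All the iterates described will be interior to $S$, so the projection is inactive.

Consider a funnel stage. On $B(\bar p,4)$ we have $\nabla F=c_0\varphi'(w_1)e_1$. This vector has norm at most $1/10$ and vanishes unless $w_1-\bar p_1\ge2/5$. Therefore
\[
\|w^{k+1}-\bar p\|\le(1-r^{1/10})\|w^k-\bar p\|+Cr^{6/5}+\delta_k,
\]
where $\delta_k$ is the contribution of the earlier pieces. If $r_-$ is the previous scale, then $\sum_k\delta_k\le Cr_-^{6/5}\ell(r_-)\le1/10$. Also $\delta_k=O(r^3)$ after $\ell(r)$ iterations. So the iterates stay in $B(\bar p,3)$ and end the stage within $O(r^{11/10})$ of $\bar p$. Their steps are shorter than $1/2$. Hence one of them lies in the compact set
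\[
\mathcal K=\{w:\|w-p\|\le4,\ |w_1|\le1/4\},
\]
on which $\nabla F\ne0$.

In the next $L$ stages, the unchanged pieces of scale $r$ add up to $r^{11/5}E_j$, for $j=0,\dots,L-1$ in turn. We claim that $E_j\le-\epsilon$ after the first $\ell(r)$ iterations of the corresponding stage, and that $E_j\le-1+2\epsilon$ at its end.

For $j=0$, the first $\ell(r)$ iterations satisfy $\|w^{k+1}-\bar p\|\le(1+r^{1/20})\|w^k-\bar p\|+Cr^{6/5}$, whatever values $\zeta$ takes. The distance to $\bar p$ thus remains $o(r)$, and $E_0\le-\epsilon$. For $j\ge1$, the stage starts with $E_j\le-2\epsilon$ by \eqref{eq:pass}. Its first $\ell(r)$ iterations move the iterate by $O(r^{6/5}\ell(r))=o(r)$, so again $E_j\le-\epsilon$.

From then on, as long as the iterate is in the tube, $w^{k+1}=w^k-r^{11/5}\nabla E_j(w^k)+O(r^{5/4})$. Taylor's formula gives
\[
E_j(w^{k+1})\le E_j(w^k)-r^{1/5}\big(r^2\|\nabla E_j(w^k)\|^2-Cr^{1/20}\big).
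\]
By \eqref{eq:slope}, $E_j$ decreases by at least $c_1^2r^{1/5}/2$ per iteration while it is at least $-1+\epsilon$. Below that level, one iteration raises it by less than $\epsilon$. So $E_j$ stays negative, which keeps the iterate in the tube. After $O(r^{-1/5})$ iterations we have $E_j\le-1+2\epsilon$ for the rest of the stage. The stage has length $\lceil1/r\rceil$, and the claim follows.

Finally, $E_{L-1}<0$ forces $s>L-2$. The next funnel stage therefore starts within $Cr\le1/10$ of $p'$, which closes the induction. The iterates visit $\mathcal K$ at every scale, so they have a limit point in $\mathcal K$.
\end{proof}

Lemma~\ref{lem:sard} and Theorems~\ref{th:exact} and~\ref{th:three} together give the following.

\begin{corollary}
Algorithm~\ref{alg:1} converges from every starting point, on every stationary ergodic stream, for every problem in $\R^m$ satisfying Assumption~\ref{as:1}, if and only if $m\le2$ and $\sup_j\kappa_j<\infty$.
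\end{corollary}

\subsection{A single-sample scheme}

We now remove both the Sard property and the need to hold a batch. Under Assumptions~\ref{as:1} and~\ref{as:2}, rescale the problem so that $\operatorname{diam}S=1$ and $\|\sigma\|,\|\tau\|\le1$. For $w\in S$ and $\|y\|\le1$, define $\Gamma(w,y)=\Gamma_G+\Gamma_H$, where
\[
\Gamma_G=\max_{u\in S}\{G(w)-G(u)-\langle y,w-u\rangle\},\qquad
\Gamma_H=\max_{v\in S^+}\{H(w)-H(v)-\langle y,w-v\rangle\}.
\]
The function $\Gamma$ is continuous, takes values in $[0,6]$, and vanishes exactly when $y\in\partial G(w)\cap\partial H(w)$.

About $K$ DCA steps reduce $\Gamma$ to $O(1/K)$. On a dependent stream, however, we do not know into how many reliable parts a batch can be cut. Algorithm~\ref{alg:2} tries the largest $K$ first and then smaller ones, in the spirit of Lepski's method \cite{lepski}. Each later round is more reliable and less precise, and it changes the pair $(w,y)$ only if that pair fails its test. We write $\Pi_A$ for the projection onto $A$.

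\begin{algorithm}[ht]
\caption{Single-sample online stochastic DCA}\label{alg:2}
Choose $w\in S$ and set $y=0$. Process each batch, of length $n=n_k$, as follows.

\smallskip
Put $K_j=4^j$ and $d_j=\lfloor n/(3j(j+1)K_j^3)\rfloor$. Run one \emph{round} for each $j\ge1$ with $d_j\ge1$, in decreasing order of $j$. In round $j$, set $K=K_j$ and $l=d_jK^2$, and repeat steps 1--3 at most $K+1$ times.
\begin{enumerate}
\item Start from $u_1=v_1=w$. On the next $l$ samples $z_1,\dots,z_l$, compute
\[
u_{t+1}=\Pi_S\big(u_t-\tfrac Kl(\sigma(u_t,z_t)-y)\big),\qquad
v_{t+1}=\Pi_{S^+}\big(v_t-\tfrac Kl(\tau(v_t,z_t)-y)\big).
\]
Accumulate $\bar u=\frac1l\sum_tu_t$ and
\begin{align*}
\hat\Gamma_G&=\tfrac1l\textstyle\sum_t[g(w,z_t)-g(u_t,z_t)-\langle y,w-u_t\rangle],\\
\hat\Gamma_H&=\tfrac1l\textstyle\sum_t[h(w,z_t)-h(v_t,z_t)-\langle y,w-v_t\rangle].
\end{align*}
\item If $\hat\Gamma_G+\hat\Gamma_H\le30/K$, end the round.
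\item Set $w=\bar u$. Then set $y$ to the average of $\tau(w,z)$ over the next $l$ samples.
\end{enumerate}
Skip the rest of the batch and output $(w^{k+1},y^{k+1})=(w,y)$.
\end{algorithm}

Round $j$ reads at most $2(K+1)l\le n/(j(j+1))$ samples, so all the rounds fit into the batch. Each sample is read once and then discarded. The state consists of a fixed number of vectors and scalars.

\begin{theorem}\label{th:single}
Under Assumptions~\ref{as:1} and~\ref{as:2}, with the above normalization, Algorithm~\ref{alg:2} has the following properties in every dimension.

1. For an arbitrary batch of length $n$, let $\Delta$ be the maximum, over its subintervals $I$, of
\[
\frac1n\sup_{S}\Big|\sum_{t\in I}(g(\cdot,z_t)-G)\Big|\qquad\text{and}\qquad\frac1n\sup_{S^+}\Big|\sum_{t\in I}(h(\cdot,z_t)-H)\Big|.
\]
Whatever the incoming pair, the output satisfies $\Gamma\le250\,(\Delta+1/n)^{1/5}$.

2. If the batch consists of $n\ge2$ independent copies of $Z$, independent of the incoming pair, then $\Gamma\le Cn^{-1/3}\log n$ with probability at least $1-1/n$. The constant $C$ is absolute.

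3. If (T) holds, the algorithm converges on every stream in $\mathcal C$. In particular, with $n_k=2^k$ it converges on every stationary ergodic stream.
\end{theorem}
\begin{proof}
Call a round \emph{reliable} if two conditions hold.
\begin{itemize}
\item[(a)] In each execution of step 1, the average of $g(\cdot,z_t)-G$ is at most $1/K$ in modulus at $w$ and at a maximizer defining $\Gamma_G$. Also $|\frac1l\sum_t(g(u_t,z_t)-G(u_t))|\le5/K$. The same holds for $h$, $H$ and $v_t$.
\item[(b)] After each execution of step 3, $\Gamma_H\le2/K$.
\end{itemize}
We first show that
\begin{equation}\label{eq:rel}
\text{if rounds }j,j-1,\dots,1\text{ are reliable, then the output satisfies }\Gamma\le42/K_j .
\end{equation}
The sequences $u_t$ and $v_t$ are online gradient descent \cite{zinkevich} with step $K/l$, gradients of norm at most $2$, and comparators within distance $2$ of the start. On any data, their average regret is at most $2/K+2K/l\le4/K$. Together with (a) and Jensen's inequality, this gives
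\[
\Gamma_G-\frac6K\le\hat\Gamma_G\le G(w)-G(\bar u)-\langle y,w-\bar u\rangle+\frac6K\le\Gamma_G+\frac6K .
\]
In the same way $|\hat\Gamma_H-\Gamma_H|\le6/K$. Using the definition of $\Gamma_H$ at $v=\bar u$, we obtain
\[
|\hat\Gamma_G+\hat\Gamma_H-\Gamma|\le\frac{12}K,\qquad F(\bar u)\le F(w)-\Gamma_G+\Gamma_H+\frac{12}K .
\]
At a failed test, $\Gamma>18/K$. If it is not the first test of the round, then $\Gamma_H\le2/K$ by (b), and so $F$ decreases by more than $2/K$. The oscillation of $F$ on $S$ is at most $2$, so at most $K$ tests fail. Round $j$ therefore ends with a passed test, and $\Gamma\le42/K_j$. In any later round $i<j$, the first test statistic is at most $42/K_j+12/K_i<30/K_i$, so the pair is left unchanged. This proves \eqref{eq:rel}.

1. Take the largest $j\ge1$ with $6K_j^5(\Delta+1/n)\le1$. If there is none, the claim follows from $\Gamma\le6$. Let $i\le j$ and $K=K_i$. Since $i(i+1)\le K$, we have $d_i\ge n/(6K^4)\ge1$. On every block of $d_i$ consecutive samples, the averages of $g$ and $h$ are thus uniformly within $n\Delta/d_i\le1/K$ of $G$ and $H$. This gives the first part of (a). It also gives (b), since the new $y$ is a subgradient at $w$ of the average of $h$. Within one such block, $u_t$ and $v_t$ move by at most $2Kd_i/l=2/K$. Replacing them by their first values in the block, and using that all functions are $1$-Lipschitz, gives the second part of (a). By \eqref{eq:rel}, $\Gamma\le168/K_{j+1}\le250(\Delta+1/n)^{1/5}$.

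2. The algorithm uses only differences of function values. So we may subtract from $g(\cdot,z)$ and $h(\cdot,z)$ their values at a fixed point of $S$, which makes them bounded by $2$. Every quantity in (a) is then an average of $l$ bounded martingale differences. Condition (b) holds if $y$ is within $1/K$ of $\E\tau(w,Z)\in\partial H(w)$. By the Azuma--Hoeffding inequality in Hilbert space \cite{pinelis}, each requirement in round $i$ fails with probability at most $2e^{-cl/K^2}=2e^{-cd_i}$. There are $O(n)$ requirements. Apply \eqref{eq:rel} to the largest $j$ with $d_j\ge C'\log n$, for a large absolute $C'$. It satisfies $K_j\ge c'n^{1/3}/\log n$. If there is no such $j$, then $n$ is bounded and the claim is trivial.

3. Apply Lemma~\ref{lem:slln} at the points of finer and finer finite nets of $S$ and $S^+$. Since the functions are $1$-Lipschitz, the quantity $\Delta$ of the $k$-th batch tends to zero almost surely. By part 1, $\Gamma(w^k,y^k)\to0$. By continuity of $\Gamma$, every limit point of $(w^k)$ is critical.
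\end{proof}

\begin{remark}
Part 1 involves no probability. With $n_k=2^k$, it gives critical limit points on every individual sequence whose running averages of $g$ and $h$ converge pointwise to $G$ and $H$. This covers cyclic or reshuffled passes over a finite data set, and streams that become ergodic after finitely many changes.
\end{remark}

\subsection{The optimal adaptation delay}

Here an algorithm is any rule that produces an output $x_t\in S$ from $Z_1,\dots,Z_t$ and from independent randomness. Its memory is unrestricted. Algorithm~\ref{alg:2} becomes such a rule by repeating its latest output between the ends of batches.

Let $\crit_Q$ be the critical set of \eqref{eq:P} when $Z$ has law $Q$. As in Lorden's criterion for change detection \cite{lorden}, we take the worst case over the past. For $s>t$, put
\[
\operatorname{err}_{Q,\epsilon}(t,s)=\sup_{z_1,\dots,z_t}\Prob\big(\dist(x_s,\crit_Q)>\epsilon\big),
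\]
where the first $t$ samples are $z_1,\dots,z_t$ and the later ones are independent with law $Q$. An algorithm \emph{adapts within a batch} if $\operatorname{err}_{Q,\epsilon}(N_k,N_{k+1})\to0$ for all $Q$ and $\epsilon>0$. It has \emph{delay} $D$ if $\sup_{s\ge t+D(t)}\operatorname{err}_{Q,\epsilon}(t,s)\to0$ as $t\to\infty$, for all $Q$ and $\epsilon>0$.

\begin{theorem}\label{th:adapt}
1. If (T) holds, Algorithm~\ref{alg:2} adapts within a batch and converges on every stream in $\mathcal C$, for every problem satisfying Assumptions~\ref{as:1} and~\ref{as:2}. If (T) fails, no algorithm has both properties, even for the mean problem with $m=1$.

2. Let $a>0$ and $0<\theta<1$. If $\theta>1/(1+a)$, every such problem has an algorithm with delay $O(t^\theta)$ that converges on all streams with $\alpha(n)=O(n^{-a})$. If $\theta\le1/(1+a)$, the mean problem has none.

3. For ergodic streams the obstruction needs no uniformity over the past. Consider an algorithm for the mean problem with $m=1$. Suppose that for each finitely dependent stationary stream there is $D(t)=o(t)$ such that, when the samples from time $t$ on are replaced by ones, $x_{t+D(t)}\to1$ in probability. Then the algorithm fails to converge on some stationary ergodic stream.
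\end{theorem}
\begin{proof}
1. By compactness, $\Gamma$ is bounded away from zero on the pairs with $\dist(w,\crit_Q)\ge\epsilon$. The first claim thus follows from parts 2 and 3 of Theorem~\ref{th:single}. If (T) fails, condition on a realization of the stream of Lemma~\ref{lem:burst}. Along the batches made of ones, adaptation with $Q=\delta_1$ gives $x_{N_{k+1}}\to1$ in probability. So $1$ is almost surely a limit point, whereas the critical point is at most $1/4$.

2. Take $n_k=\lceil A(k+1)^\nu\rceil$ with $\nu=\theta/(1-\theta)$ and $A\ge1$. By Remark~\ref{rem:T}, (T) means $a\nu>1$, that is, $\theta>1/(1+a)$. The batches near time $t$ have length $O(t^\theta)$, and after two of them the output of Algorithm~\ref{alg:2} comes from a batch drawn from $Q$. This gives the first claim. Conversely, let $D(t)\le Ct^\theta$. Since $N_k\le2Ak^{\nu+1}$, we have $D(N_k)\le C(2A)^\theta k^\nu\le n_k$ when $A$ is large. An algorithm with delay $D$ then adapts within a batch, and part 1 applies.

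3. We diagonalize against the algorithm. For $i\ge1$, let runs of type $i$ start independently at each time with probability $q_i$ and have length $L_i=\lfloor2^{-i-2}/q_i\rfloor$. Let $Z^{(i)}_t$ indicate that $t$ is covered by a run of type at most $i$, and let $Z_t$ indicate that it is covered by any run. Each $Z^{(i)}$ is finitely dependent. The stream $Z$ is a factor of an i.i.d.\ process, hence ergodic, and $\E Z\le1/4$.

Choose the $q_i$ inductively. Let $D$ be the function given by the hypothesis for $Z^{(i-1)}$, and let $T$ be the first positive starting time of a run of type $i$. It is independent of $Z^{(i-1)}$. As $q_i\to0$, we have $T\to\infty$ in probability while $q_iT$ stays tight, so $\Prob(D(T)<L_i)\to1$. An earlier run of type $i$ reaches time $1$ with probability at most $2^{-i-2}$. For small $q_i$ there is therefore a time $t_i$ such that, on $Z^{(i)}$, the output exceeds $1/2$ somewhere in $[i,t_i]$ with probability at least $1-2^{-i}$.

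Require also that $q_j\le2^{-j}/t_i$ for all $j>i$. Then $Z$ and $Z^{(i)}$ differ on $[1,t_i]$ with probability at most $\sum_{j>i}q_j(t_i+L_j)\le2^{1-i}$. By Borel--Cantelli, on $Z$ the output almost surely exceeds $1/2$ infinitely often.
\end{proof}

\section{Application: the expected PCA}\label{sec:pca}

The application studied in \cite{osdca} is to minimize $-\frac12\E(\langle w,Z\rangle^2)$ over the unit ball $S$, where $\|Z\|=1$. Take $g=\frac\lambda2\|w\|^2$ and $h=g+\frac12\langle w,z\rangle^2$ with $\lambda>0$. Algorithm~\ref{alg:1} becomes the scheme called osDCA-1 there:
\[
w^{k+1}=\Pi_S(B_kw^k),\qquad B_k=I+\frac1{\lambda n_k}\sum_{t\in I_k}Z_tZ_t^\top .
\]

\begin{corollary}
Let $m\ge2$, and let $w^0$ be uniform on $S$ and independent of the stream. The distance from $w^k$ to the set of global minimizers tends to zero almost surely, for every stream in $\mathcal C$, if and only if (T) holds.
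\end{corollary}
\begin{proof}
Assume (T). By Lemma~\ref{lem:slln}, almost surely $\epsilon_k=\|B_k-B\|\to0$, where $B=I+\lambda^{-1}\E(ZZ^\top)$. We conclude by the classical invariant cone argument. Put $x^k=B_{k-1}\cdots B_0w^0$, so that $w^k=x^k/\max(1,\|x^k\|)$. Let $\beta_1>1$ be the largest eigenvalue of $B$ and $P$ the projector onto its eigenspace. Let $\beta_2$ be the next eigenvalue, or $1$ if there is none.

As long as $\rho_k=\|(I-P)x^k\|/\|Px^k\|$ is at most $1$, we have $\rho_{k+1}\le(\beta_2\rho_k+2\epsilon_k)/(\beta_1-2\epsilon_k)$ for large $k$. So from some $k_0$ on, the cone $\{\rho\le1\}$ is invariant. Inside it, $\rho_k\to0$ and $\|x^k\|^{1/k}\to\beta_1$, which is the desired convergence. A trajectory that never enters the cone after $k_0$ has $\limsup\|x^k\|^{1/k}\le\beta_2$. The initial points with this last property form a linear subspace. It is proper because the $B_k$ are invertible, so $w^0$ avoids it almost surely.

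If (T) fails, take the stream of Lemma~\ref{lem:burst}, and replace $0$ by $e_1$ and $1$ by $u=(e_1+e_2)/\sqrt2$. The minimizers are $\pm v$, for a unit vector $v$ that is neither parallel nor orthogonal to $u$. Infinitely often $B_k=I+uu^\top/\lambda$, and this matrix moves $v$ off its own line. Hence $w^k$ does not approach $\{\pm v\}$.
\end{proof}

For example, the choice $n_k=k^2$ made in the experiments of \cite{osdca} is valid on all streams with $\alpha(n)=O(n^{-a})$ exactly when $a>1/2$.

\section{Conclusion}

One explicit condition, (T), decides three matters on dependent streams. It tells when online stochastic DCA converges on problems with the Sard property, when the single-sample scheme converges on all Lipschitz problems, and when any algorithm can converge while adapting within a batch. On general ergodic streams, growing batches do not replace the Sard property beyond dimension two, whereas the tests of Algorithm~\ref{alg:2} do.

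Our results are restricted to bounded components, nondecreasing schedules and doubling rates. The stream of Theorem~\ref{th:three} is ergodic but not strongly mixing. We have not determined which schedules make Algorithm~\ref{alg:1} converge without the Sard property within a fixed class $\mathcal M(b)$, and we do not claim that the exponent $1/5$ in Theorem~\ref{th:single} is optimal.

\end{document}
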